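# Quadratic Interpolation of Noisy Values Can Be as Efficient as Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-aware model-based optimizers for variational quantum algorithms fit a quadratic exactly through at most $N=(d+1)(d+2)/2$ noisy values sampled in a $d$-dimensional ball. We ask how much accuracy this loses compared with the best regression design of the same cost. We prove that, for suitable points, the loss vanishes as $d\to\infty$. In every large dimension we construct exactly $N$ points, one of them the center, whose Lagrange polynomials satisfy $\sum_j\ell_j(x)^2\le1+o(1)$ throughout the ball. The variances of the model gradient and Hessian are within a factor $1+o(1)$ of the least possible. The usual coordinate stencil misses the optimal gradient variance by a factor of about $d/4$. We also show that minimum Frobenius norm interpolation attains the optimal gradient variance with any number $m\le N$ of points such that $m/d\to\infty$.

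## 1 Introduction

The classical optimizer in a variational quantum algorithm sees the cost function only through finitely many shots on an imperfect device. Each value therefore carries a random error and a systematic one. Larson, Menickelly, and Shi [18] designed the trust-region method ANATRA for this setting. It keeps one value per point, holds at most $N=(d+1)(d+2)/2$ points, and interpolates them by a quadratic whose Hessian has minimum Frobenius norm (MFN). It controls the effect of noise by keeping every Lagrange polynomial below a constant $\Lambda$ on a sampling ball.

Shot noise can be averaged away, and interpolation appears to give up that possibility, since it reproduces every error exactly. Indeed, the gradient error bound in [18] grows with the number of points. This suggests a question: *if the points are placed as well as possible, what is the statistical price of interpolating?*

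### 1.1 Existing Methods

Error bounds for interpolation models in derivative-free optimization usually treat the errors in the data as an arbitrary bounded vector [5, 10, 18]. For random errors, the relevant quantity is instead the sum of squares of the Lagrange polynomials $\ell_j$. Poisedness gives only $\sum_j\ell_j(x)^2\le N\Lambda^2$. The usual stencil $\{0,\pm e_i,(e_i+e_j)/\sqrt2\}$ does no averaging in the gradient: its model gradient is the central difference, whatever the other values are.

Minimizing $\max_x\sum_j\ell_j(x)^2$ is the Fejér problem [6]. In statistics it is the problem of G-optimal saturated design. The minimum is at least 1. For quadratics on the ball, the Kiefer–Wolfowitz theorem and Kiefer's optimal design [16, 17] show that the value 1 requires the center together with a tight spherical 4-design. For $d\ge3$, these can exist only when $d+3$ is an odd square [3], and the only known examples have $d=6$ and $d=22$. Classical saturated second-order designs [7, 20] concern mainly the cube and the determinant criterion, which tolerates a few badly estimated directions.

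Extra points make the problem easier. In any $N$-dimensional space, Dolbeault and Chkifa [11] select $m>N$ points with stability factor of order $(1-\sqrt{N/m})^{-1}$, but their factor is of order $N$ when $m=N$. Jasper and Mixon [14] construct weighted complex projective 2-designs with a vanishing fraction of surplus points. For random points on a sphere, kernel interpolation behaves like linear regression when $d\ll m\ll d^2$ [13], but its variance peaks near $m=d^2/2$ [19]. We know of no earlier family of $N$ points in the ball for which $\max_x\sum_j\ell_j(x)^2$ is proved to be bounded independently of $d$.

### 1.2 Our Contribution

We show that the price of interpolating tends to zero. For errors of unit variance, Theorem 2 gives $N$ points in the unit ball with the following properties.

| Quantity | Lower bound for any $N$ evaluations | Our interpolant |
|---|---|---|
| Largest variance of a model value | $1$ | $1+o(1)$ |
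| Total variance of the gradient at the center | $2-o(1)$ | $2+o(1)$ |
| Total variance of the Hessian | $(2-o(1))d^2$ | $(2+o(1))d^2$ |

The lower bounds hold for all linear estimators that are exact on quadratics, including weighted regression with repeated points. The usual stencil has total gradient variance $d/2$. Theorem 3 extends the value and gradient bounds to MFN models with fewer points. Corollary 1 translates them into a sampling radius and a first-order oracle.

The construction uses Kerdock bases [8]. Placing copies of a small frame on the blocks of a design is familiar from Steiner frames [12], and Jedwab and Wiebe [15] modify mutually unbiased bases to obtain equiangular lines in special dimensions. Prime gaps are used as in [14]. Our main step is a perturbation that turns each redundant measurement into an accurate measurement of our choosing. This removes all surplus points. The proof of Theorem 3 adapts the barrier method of Batson, Spielman, and Srivastava [4] to greedy deletion in the style of [1].

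### 1.3 Paper Organization

Section 2 gives the noise model, the lower bounds, and the results we cite. Section 3 constructs the points, and Section 4 analyzes them. Section 5 discusses limitations and open questions.

## 2 Setting

We write $\mathcal B$ for the unit ball of $\mathbb R^d$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. The letter $C$ and the $O$-notation denote absolute constants. From Section 3 on, $d$ is sufficiently large.

### 2.1 A Noise Model

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz. For points $x_j\in\mathcal B$ we observe $y_j=f(\theta+\Delta x_j)+\xi_j$. The errors $\xi_j$ are uncorrelated, with $|\mathbb E\xi_j|\le\epsilon_f$ and $\operatorname{Var}\xi_j\le\sigma^2$.

**Definition 1.** A *linear rule* consists of points $x_1,\dots,x_m\in\mathcal B$, possibly repeated, and polynomials $\ell_1,\dots,\ell_m$ of degree at most two. Its model is $q=\sum_jy_j\ell_j$. It is *exact* on a polynomial if it returns that polynomial when given its values. We put

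$$
\mathcal V_0=\max_{x\in\mathcal B}\sum_j\ell_j(x)^2,\qquad
\mathcal V_1=\sum_j\nabla\ell_j(0)\nabla\ell_j(0)^\top,\qquad
\mathcal V_2=\sum_j\|\nabla^2\ell_j\|_F^2 .
$$

For errors of unit variance, these are the largest variance of $q(x)$, the covariance of $\nabla q(0)$, and the total variance of $\nabla^2q$.

The MFN rule returns the interpolant minimizing $\|\nabla^2q\|_F$. Call $\lambda$ an *affine dependence* if $\sum_j\lambda_j=0$ and $\sum_j\lambda_jx_j=0$. The points are *poised* for this rule if they affinely span $\mathbb R^d$ and $\sum_j\lambda_jx_jx_j^\top\ne0$ for every nonzero affine dependence. The interpolant then exists and is unique, the rule is exact on affine functions, and $\nabla^2q=\sum_j\lambda_jx_jx_j^\top$ for some affine dependence $\lambda$ [10, Chapter 5].

### 2.2 Lower Bounds

The following bounds are standard. We include the short proof.

**Proposition 1.** *A linear rule that is exact on affine functions has $\operatorname{tr}\mathcal V_1\ge d^2/m$. If it is exact on quadratics, then also $\mathcal V_2\ge d^2(d+1)^2/m$ and $\mathcal V_0\ge N/m$. An interpolating rule has $\mathcal V_0\ge1$.*

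**Proof.** Exactness on linear functions gives $\sum_j\nabla\ell_j(0)x_j^\top=I$. Taking the trace and applying Cauchy–Schwarz yields $d\le(m\operatorname{tr}\mathcal V_1)^{1/2}$.

Exactness on quadratics says that $H\mapsto\frac12\sum_j(x_j^\top Hx_j)\nabla^2\ell_j$ is the identity on symmetric matrices. Its trace gives $d(d+1)=\sum_jx_j^\top\nabla^2\ell_j\,x_j\le(m\mathcal V_2)^{1/2}$. The matrix $(\ell_j(x_i))$ fixes an $N$-dimensional space, so its squared Frobenius norm is at least $N$. Hence some row has squared norm at least $N/m$. For an interpolating rule this matrix is the identity. ∎

### 2.3 Preliminary Results

We use three published facts.

**(F1)** The least prime $p\ge y$ satisfies $p=y+O(y^{0.525})$ [2].

**(F2)** If $k$ is a power of 4, then $\mathbb R^k$ has orthonormal bases $U_0,\dots,U_{k/2-1}$ with all entries $\pm k^{-1/2}$, such that $|u^\top u'|=k^{-1/2}$ for vectors from different bases [8]. After changing signs of coordinates, $U_0$ contains $u^0=k^{-1/2}\mathbf 1$.

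**(F3)** For symmetric $n\times n$ matrices $M_i$ and independent uniform signs, $\mathbb E\|\sum_i\pm M_i\|\le(2\|\sum_iM_i^2\|\log2n)^{1/2}$. For independent positive semidefinite $n\times n$ matrices with $\|X_i\|\le\beta$, we have $\mathbb E\|\sum_iX_i\|\le2\|\sum_i\mathbb EX_i\|+\beta\log n$ [21, Theorems 4.1.1 and 5.1.1].

**Lemma 1.** *If $O$ is a symmetric $k\times k$ matrix with zero diagonal, then*

$$
\sum_t\sum_{u\in U_t}(u^\top Ou)^2=\|O\|_F^2,\qquad \sum_{u\in U_t}u^\top Ou=0\quad\text{for each }t .
$$

*There are also vectors $u^t\in U_t$, $t\ge1$, such that $\|\sum_{t\ge0}u^t(u^t)^\top\|\le C\log k$.*

**Proof.** The matrices $uu^\top-I/k$ have zero diagonal and inner products $(u^\top u')^2-1/k$. Their Gram matrix is therefore an orthogonal projection of rank $k(k-1)/2$. This rank is the dimension of the space of symmetric matrices with zero diagonal, so they form a Parseval frame for that space. The second sum equals $\operatorname{tr}O$. For the last claim, choose the $u^t$ independently and uniformly and apply (F3). ∎

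## 3 An Interpolation Set Built from Kerdock Bases

By Lemma 1, the Kerdock vectors on a block of $k$ coordinates measure the off-diagonal entries of a quadratic form isometrically. One measurement per basis is wasted, because the sum over a basis reveals only a trace.

Suppose we add the same short vector $\sqrt\varepsilon\,w$ to every vector of a basis. The deviations of the $k$ readings from their mean change little. Their normalized sum, however, now reports the value of the form at $w$, amplified by $\varepsilon\sqrt k\gg1$. We use these measurements for the entries that no block covers. We also use them to recover the vectors that we delete to reach the exact count.

### 3.1 Geometry of the Blocks

Put $n=d+1$. Identify $\mathbb R^d$ with $\mathbf 1^\perp\subset\mathbb R^n$, and let $P$ be the orthogonal projection onto it. Let $k$ be the power of 4 in $[n^{1/7},4n^{1/7})$, and let $p$ be the least prime with $p\ge n/k^2$. Set

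$$
r=kp,\qquad s=kr-n,\qquad \varepsilon=k^{-1/3},\qquad \phi=k^{-1/12},\qquad \eta=\phi\log n .
$$

By (F1), $s=O(k^2p^{0.525})=o(p)$. Thus $n\le kr=(1+o(1))n$. Also $k<p$, so $k^2\le r$, and $\eta\to0$.

Consider the set $\mathbb F_k^2\times\mathbb Z_p$. Number the points of each affine line of $\mathbb F_k^2$ as $z_0,\dots,z_{k-1}$. For each line and each $i,j\in\mathbb Z_p$, form the *block*

$$
\{(z_t,\,i+jt):0\le t<k\}.
$$

Two elements with different first components lie in exactly one block. Two elements with the same first component lie in none. The $r$ blocks with a given line direction and a given $j$ partition the set. We call such a partition a *class*. There are $(k+1)p$ classes.

Delete $s$ elements having a common first component. The remaining $n$ elements label the coordinates of $\mathbb R^n$. Declare $\lceil p/4\rceil$ classes *reserved*. A block is *active* if its class is not reserved and it has lost no element. From now on $B$ ranges over active blocks, $\mathbf 1_B$ is the indicator vector of $B$, and $P_B$ is the coordinate projection onto $B$.

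Let $R$ be the graph of pairs of coordinates lying in no active block. Let $R_0\subset R$ consist of the pairs lying in a block of a reserved class. Define the symmetric matrix $\mathcal L$ by $y^\top\mathcal Ly=\sum_{ij\in R_0}(y_i+y_j)^2$.

**Lemma 2.**

*(a) Each unreserved class has at least $r-s$ active blocks, and there are $\nu=(1+o(1))r^2$ active blocks in all. Moreover, $\sum_BP_B\preceq2rI$, and $R$ has maximum degree at most $(1/4+o(1))r$.*

*(b) $\mathcal L\succeq(r/5)I$.*

*(c) If $y\perp\mathbf 1$, then $\sum_B(\mathbf 1_B^\top y)^2\le3r|y|^2$. If $A$ is symmetric with diagonal $a$ and $A\mathbf 1=0$, then*

$$
\Big|\sum_B\mathbf 1_B^\top A\mathbf 1_B\Big|\le2r\sqrt k\,\big(\|A\|_F+\sqrt r\,|a|\big).
$$

**Proof.** (a) There are $(1+o(1))r$ unreserved classes, and each has at most $s$ damaged blocks. A coordinate lies in at most $(k+1)p\le2r$ blocks. It shares at most one block with each deleted element, so its degree in $R$ is at most $p+k\lceil p/4\rceil+ks$.

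(b) Each block loses at most one element, so a reserved class partitions the coordinates into sets of size $k$ or $k-1$. On a set of size $h$,

$$
\sum_{i<j}(y_i+y_j)^2=(h-2)\sum_iy_i^2+\Big(\sum_iy_i\Big)^2 .
$$

Hence $\mathcal L\succeq\lceil p/4\rceil(k-3)I$.

(c) We have $\sum_B\mathbf 1_B\mathbf 1_B^\top=\mathbf 1\mathbf 1^\top-T$, where $T$ is the adjacency matrix of $R$ plus a diagonal matrix with entries at most $2r$ in absolute value. Thus $\|T\|\le3r$ and $|\operatorname{tr}TA|\le\sqrt{nr}\,\|A\|_F+2r\sqrt n\,|a|$. Finally, $n\le kr$. ∎

### 3.2 Placement of the Probes

A *cell* is a pair $c=(B,t)$ with $0\le t<k/2$. There are $\nu k/2\le nr$ cells. Let $U_c$ be a copy of $U_t$ on the coordinates of $B$, and let $u_c\in U_c$ be the copy of $u^t$. For $u\in U_c$, (F2) gives $\mathbf 1^\top u=\pm1$ if $t\ge1$. If $t=0$ and $u\ne u_c$, then $\mathbf 1^\top u=0$.

By (F3), we can sign the edges of $R_0$ so that its signed adjacency matrix $S$ satisfies $\|S\|^2\le Cr\log n$. Define the *probes*

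$$
w_{ij}=e_i+S_{ij}e_j\ \ (ij\in R_0),\qquad
w_{ij}=e_i+e_j\ \ (ij\in R\setminus R_0),\qquad
w_i=e_i+\phi r^{-1/2}Se_i ,
$$

with one probe for each edge of $R$ and one for each coordinate. Set aside the probe $w_*$ of one edge of $R\setminus R_0$. Such an edge exists, since pairs with the same first component lie in no block. The other probes form a list $\mathcal W$ of length $|R|+n-1\le(1/8+o(1))nr$.

Each probe has $|w|^2\le2$. The degree bound and the bound on $\|S\|$ give $\sum_{w\in\mathcal W}ww^\top\preceq CrI$.

**Lemma 3.** *The probes in $\mathcal W$ can be assigned to distinct cells with $t\ge1$ so that, writing $B(w)$ for the block assigned to $w$,*

$$
\sum_{w\in\mathcal W}|P_{B(w)}Aw|^2\le C\log n\,\|A\|_F^2\qquad\text{for every }n\times n\text{ matrix }A .
$$

**Proof.** Call the cells with a given class and a given $t\ge1$ a *layer*. There are $(1/2+o(1))n$ nonempty layers. Each has at least $r-s$ cells, whose blocks are disjoint. Split $\mathcal W$ into batches of size at most $r-s$, with at most one batch per layer. Map each batch into its layer by an independent, uniformly random injection.

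For a batch, put $X=\sum_wP_{B(w)}\otimes ww^\top$. Disjointness of the blocks gives $\|X\|\le2$ and $\mathbb EX\preceq(r-s)^{-1}I\otimes\sum_www^\top$. By (F3), the sum of these matrices has norm at most $C\log n$ for some outcome. Evaluating its quadratic form at the vectorization of $A$ proves the claim. ∎

### 3.3 Statement of the Construction

1. Assign the probes as in Lemma 3. A cell that receives a probe is *full*, and $w_c$ denotes its probe. All other cells are *short*.
2. For a short cell, put $w_c=u_c$ if $t\ge1$, and $w_c=u_c+r^{-1/2}w_*$ if $t=0$.
3. For every cell $c$ and every $u\in U_c$, except $u=u_c$ when $c$ is short, take the point
$$
x=\gamma\,\frac{Pv}{\rho},\qquad v=u+\sqrt\varepsilon\,w_c,\qquad \rho=|Pv| .
$$
Here $\gamma=\mathbf 1^\top u$ if $t\ge1$, and $\gamma=1$ if $t=0$.

**Lemma 4.** *The construction yields $N-1$ unit vectors, and $\rho^2=1+O(\varepsilon)$ for each of them. Both $\sum_cu_cu_c^\top$ and $\sum_cw_cw_c^\top$ have norm at most $Cr\log n$. For every symmetric $A$ with diagonal $a$,*

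$$
\sum_{c=(B,t)}|P_BAw_c|^2\le C\log n\,\big(\|A\|_F^2+r|a|^2\big).\tag{1}
$$

**Proof.** Active blocks cover each pair outside $R$ exactly once. The number of points is therefore

$$
\nu\tfrac k2(k-1)+|\mathcal W|=\tbinom n2-|R|+(|R|+n-1)=N-1 .
$$

For every vector $u$ that is used, $|u^\top w_c|\le2k^{-1/2}$. For the probes $w_i$ this uses $k^2\le r$. Hence $|v|^2=1+O(\varepsilon)$. Also $\|v\|_1\le C\sqrt r$, so $(\mathbf 1^\top v)^2/n\le C/k$. This proves the estimate of $\rho$.

Lemma 1 gives $\sum_cu_cu_c^\top\preceq C\log k\sum_BP_B$, which is bounded by Lemma 2(a). The probes contribute at most $Cr$ to $\|\sum_cw_cw_c^\top\|$, and the terms in $w_*$ contribute at most $C\nu/r\le Cr$.

In (1), full cells are covered by Lemma 3. For short cells we use

$$
\sum_c|P_BAu_c|^2\le C\log k\sum_B\|P_BAP_B\|_F^2\le C\log k\,\big(\|A\|_F^2+2r|a|^2\big)
$$

together with $r^{-1}\sum_B|P_BAw_*|^2\le2|Aw_*|^2\le4\|A\|_F^2$. ∎

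## 4 Theoretical Results

### 4.1 Fully Determined Models

Fix a symmetric operator $G$ on $\mathbf 1^\perp$ and a vector $b\perp\mathbf 1$. Let $y$ be the vector of values of $x^\top Gx+b^\top x$ at the constructed points. We will bound $G$ and $b$ in terms of $|y|$.

Write $G=A+\alpha P$, where $A\mathbf 1=0$ and $\operatorname{tr}A=0$. The diagonal $a$ of $A$ is orthogonal to $\mathbf 1$. Put

$$
Q=A+\tfrac12(b\mathbf 1^\top+\mathbf 1b^\top),\qquad
\tilde a=a+\frac{\alpha}{2\varepsilon}\mathbf 1,\qquad D=\sqrt r\,|\tilde a| .
$$

Then

$$
\|Q\|_F^2=\|A\|_F^2+\frac n2|b|^2,\qquad D^2=r|a|^2+\frac{nr\alpha^2}{4\varepsilon^2}.\tag{2}
$$

For the point arising from $u\in U_c$, define the idealized reading

$$
\hat y=\alpha+u^\top Qu+\varepsilon\,w_c^\top Aw_c .
$$

We also write $\hat y$ for the vector of these readings, and we set $\mathcal M=|\hat y|+\|Q\|_F+D$. From (2) and $n\le kr\le2n$,

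$$
r|b|^2\le C\mathcal M^2/k,\qquad n|\alpha|\le2\varepsilon\sqrt k\,D .\tag{3}
$$

We first show that the idealized readings are close to the actual ones.

**Lemma 5.** $|\hat y|\le(1+C\varepsilon)|y|+C\eta^2\mathcal M$.

**Proof.** Since $u^\top Qu=u^\top Au+(\mathbf 1^\top u)(b^\top u)$, at each point we have

$$
\rho^2y-\hat y=(\rho^2-1)\alpha+(\rho\gamma-\mathbf 1^\top u)\,b^\top u+\rho\gamma\sqrt\varepsilon\,b^\top w_c+2\sqrt\varepsilon\,u^\top Aw_c .
$$

We bound the sum of squares of each term over all points.

- The first contributes at most $C\varepsilon^2n^2\alpha^2\le C\varepsilon^4kD^2=Ck^{-1/3}D^2$.
- In the second, the coefficient is $O(\varepsilon)$ if $t\ge1$ and $O(1)$ if $t=0$. Since $\sum_{u\in U_c}(b^\top u)^2=|P_Bb|^2$, it contributes at most $C(\varepsilon^2k+1)r|b|^2$.
- By Lemma 4, the third contributes at most $C\varepsilon kr\log n\,|b|^2$.
- By (1), the fourth contributes at most $C\varepsilon\log n\,(\|A\|_F^2+D^2)$.

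By (3), each contribution is at most $Ck^{-1/3}\log n\,\mathcal M^2\le C\eta^4\mathcal M^2$. Now use $\rho^2=1+O(\varepsilon)$. ∎

Next we separate the mean of each cell from the deviations about it. Let $O$ be the matrix obtained from $Q$ by setting the diagonal and the entries on $R$ to zero. Define vectors indexed by cells:

$$
\tau_c=\frac{\mathbf 1_B^\top(a+b)}k,\qquad
\zeta_c=\frac\alpha\varepsilon+w_c^\top Aw_c,\qquad
\mu_c=\begin{cases}u_c^\top Ou_c&c\text{ short},\\0&c\text{ full}.\end{cases}
$$

For $u\in U_c$ we have $u^\top Qu=u^\top Ou+\tau_c$, and hence $\hat y=u^\top Ou+\tau_c+\varepsilon\zeta_c$.

**Lemma 6.** *We have $|\tau|\le Ck^{-1/2}\mathcal M$, $\ |\zeta|\le C\phi^2\mathcal M$, and $\|O\|_F^2\le|\hat y|^2+2|\mu|^2$.*

**Proof.** Lemma 2(c) gives $|\tau|^2\le(3r/2k)|a+b|^2$. With (2) and (3), this proves the first bound.

By Lemma 1, the mean of $\hat y$ over cell $c$ is

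$$
\bar y_c=\varepsilon\zeta_c+\tau_c-\frac{\mu_c}{k-1},
$$

and the sum of squared deviations from this mean is $\sum_{u\in U_c}(u^\top Ou)^2-\frac k{k-1}\mu_c^2$. Summing over cells and using Lemma 1 on each block gives the third bound.

We also have $|\hat y|^2\ge(k-1)|\bar y|^2$ and $|\mu|\le\|O\|_F\le\mathcal M$. Thus $\varepsilon|\zeta|\le Ck^{-1/2}\mathcal M$, and $k^{-1/2}/\varepsilon=\phi^2$. ∎

The next lemma shows that the cell means recover everything that the deviations miss.

**Lemma 7.** *Each of $D$, $|\mu|$, and $\|Q-O\|_F$ is at most $C\eta\mathcal M$.*

**Proof.** *Step 1: the diagonal.* Write $\zeta_{ij}$ and $\zeta_i$ for the entries of $\zeta$ at the cells carrying $w_{ij}$ and $w_i$. Then

$$
\zeta_{ij}=\tilde a_i+\tilde a_j\pm2A_{ij},\tag{4}
$$

where the sign is $S_{ij}$ on $R_0$, and

$$
\zeta_i=\frac\alpha\varepsilon+a_i+2\phi r^{-1/2}\sum_jS_{ij}A_{ij}+\phi^2r^{-1}(SAS)_{ii}.
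$$

Every edge of $R_0$ has its probe in $\mathcal W$. We may therefore eliminate the entries $A_{ij}$ to obtain

$$
\phi r^{-1/2}(\mathcal L\tilde a)_i=\phi r^{-1/2}\sum_{j:\,ij\in R_0}\zeta_{ij}-\zeta_i+\Big(\frac\alpha\varepsilon+a_i\Big)+\phi^2r^{-1}(SAS)_{ii}.
$$

Take Euclidean norms over $i$. Lemma 2(b), the degree bound, and $\|S\|^2\le Cr\log n$ give

$$
\phi D/5\le C|\zeta|+2r^{-1/2}D+C\phi^2\log n\,\|A\|_F .
$$

Since $\phi\sqrt r\to\infty$, the term $2r^{-1/2}D$ can be absorbed on the left. Lemma 6 then yields $D\le C\eta\mathcal M$.

*Step 2: the edges.* By (4) and the degree bound, the sum of $A_{ij}^2$ over the edges of $R$ other than that of $w_*$ is at most $C(|\zeta|^2+D^2)\le C\eta^2\mathcal M^2$. There are at most $nr$ cells, so (2) also gives

$$
\Big(\sum_c(w_c^\top Aw_c)^2\Big)^{1/2}\le|\zeta|+\frac{\sqrt{nr}\,|\alpha|}\varepsilon\le|\zeta|+2D\le C\eta\mathcal M .\tag{5}
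$$

*Step 3: the edge set aside.* Put $\omega=w_*^\top Aw_*$. For $c=(B,0)$,

$$
w_c^\top Aw_c=u_c^\top Au_c+\frac\omega r+\chi_B,\qquad \chi_B=\frac{2\,\mathbf 1_B^\top Aw_*}{\sqrt{rk}} .\tag{6}
$$

Since $Aw_*\perp\mathbf 1$, Lemma 2(c) gives $|\chi|\le Ck^{-1/2}\mathcal M$. Because $u_c=k^{-1/2}\mathbf 1_B$, the same lemma gives $|\sum_Bu_{(B,0)}^\top Au_{(B,0)}|\le Crk^{-1/2}\mathcal M$. Summing (6) over $B$ and using (5), we get

$$
\frac\nu r\,|\omega|\le C\sqrt\nu\,\eta\mathcal M+Crk^{-1/2}\mathcal M .
$$

As $\nu=(1+o(1))r^2$, it follows that $|\omega|\le C\eta\mathcal M$. The entry of $A$ on the edge of $w_*$ is at most $|\omega|+|a|$ in absolute value. Together with Step 2, this gives $\sum_{ij\in R}A_{ij}^2\le C\eta^2\mathcal M^2$.

Since $Q_{ij}=A_{ij}+(b_i+b_j)/2$, the bounds (3) yield

$$
\|Q-O\|_F^2\le C\Big(\sum_{ij\in R}A_{ij}^2+r|b|^2+|a|^2\Big)\le C\eta^2\mathcal M^2 .
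$$

*Step 4: the omitted vectors.* For a short cell,

$$
\mu_c=u_c^\top Au_c+(\mathbf 1^\top u_c)(b^\top u_c)-\tau_c .
$$

By (5), (6), and the bounds on $\omega$ and $\chi$, the first terms form a vector of norm at most $C\eta\mathcal M$. The second term is $\pm b^\top u_c$ if $t\ge1$ and $\mathbf 1_B^\top b$ if $t=0$. By Lemmas 2(c) and 4, its sum of squares is at most $Cr\log n\,|b|^2\le Ck^{-1}\log n\,\mathcal M^2$. Lemma 6 bounds the third term. ∎

**Theorem 1.** *For all sufficiently large $d$ there are unit vectors $x_1,\dots,x_{N-1}\in\mathbb R^d$ and a number $\delta=O(d^{-1/42}\log^2d)$ such that*

$$
\sum_j\big(x_j^\top Gx_j+b^\top x_j\big)^2\ge(1-\delta)\Big(\|G\|_F^2+\frac d2|b|^2\Big)\tag{7}
$$

*for every symmetric $G$ and every $b$. Equivalently, the matrix $K_{ij}=(x_i^\top x_j)^2+\frac2dx_i^\top x_j$ satisfies*

$$
\lambda^\top K\lambda=\Big\|\sum_j\lambda_jx_jx_j^\top\Big\|_F^2+\frac2d\Big|\sum_j\lambda_jx_j\Big|^2\ge(1-\delta)|\lambda|^2\quad\text{for all }\lambda .\tag{8}
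$$

**Proof.** Lemmas 6 and 7 give $\|Q\|_F^2\le|\hat y|^2+C\eta^2\mathcal M^2$ and $D\le C\eta\mathcal M$. Hence $\mathcal M\le2|\hat y|+C\eta\mathcal M$, and so $\mathcal M\le3|\hat y|$. By (3), $d\alpha^2\le CD^2$. Therefore

$$
\|G\|_F^2+\frac d2|b|^2\le\|Q\|_F^2+d\alpha^2\le(1+C\eta^2)|\hat y|^2 .
$$

Lemma 5 now gives $|\hat y|\le(1+C\eta^2)|y|$. This proves (7), since $\eta^2\le n^{-1/42}\log^2n$.

The map $(G,b')\mapsto(x_j^\top Gx_j+\sqrt{2/d}\,b'^\top x_j)_j$ acts between Euclidean spaces of the same dimension $N-1$. It and its adjoint therefore have the same least singular value. Thus (7) and (8) are equivalent. ∎

**Theorem 2.** *The $N$ points $x_0=0,x_1,\dots,x_{N-1}$ are poised for quadratic interpolation, and*

$$
\mathcal V_0\le\frac{1+2/d}{1-\delta},\qquad
\mathcal V_1\preceq\frac{2}{(1-\delta)d}\,I,\qquad
\mathcal V_2\le\frac{2d(d+1)}{1-\delta}+4d .
$$

*In particular, $\mathcal V_0$, $\operatorname{tr}\mathcal V_1$, and $\mathcal V_2$ are simultaneously within a factor $1+O(d^{-1/43})$ of the lower bounds in Proposition 1 for $m=N$.*

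**Proof.** A quadratic vanishing at all the points has no constant term, so it is zero by (7). Thus the set is poised, and $\ell_0(x)=1-|x|^2$.

Let $\mathcal J$ be a linear functional on quadratics with $\mathcal J(x^\top Gx+b^\top x)=\langle Y,G\rangle+e^\top b$, where $Y$ is symmetric. The numbers $\lambda_j=\mathcal J(\ell_j)$ satisfy $\sum_{j\ge1}\lambda_jx_jx_j^\top=Y$ and $\sum_{j\ge1}\lambda_jx_j=e$, because interpolation is exact. By (8),

$$
(1-\delta)\sum_{j\ge1}\mathcal J(\ell_j)^2\le\|Y\|_F^2+\frac2d|e|^2 .
$$

For $\mathcal V_0$, take $(Y,e)=(xx^\top,x)$ and use $(1-|x|^2)^2+|x|^4\le1$ on $\mathcal B$. For $\mathcal V_1$, take $Y=0$ and note that $\nabla\ell_0(0)=0$. For $\mathcal V_2$, take $e=0$, let $Y/2$ run through an orthonormal basis of the symmetric matrices, and add $\|\nabla^2\ell_0\|_F^2=4d$. ∎

### 4.2 Minimum Frobenius Norm Models

We now delete points from $x_1,\dots,x_{N-1}$ one at a time. For an index set $J$, let $K_J$ be the principal submatrix of $K$. Let $F_J$ be the matrix with rows $(x_j^\top,2^{-1/2})$, $j\in J$. When $F_J$ has full column rank, put

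$$
V_J=(F_J^\top K_J^{-1}F_J)^{-1},\qquad Z=K_J^{-1}F_JV_J .
$$

Then $Zz$ minimizes $\lambda^\top K_J\lambda$ subject to $F_J^\top\lambda=z$, and the minimum is $z^\top V_Jz$. The kernel of $F_J^\top$ is the space of affine dependences, and it is $K_J$-orthogonal to the range of $Z$.

**Lemma 8.** *If $F_J$ has full column rank, then $\{x_j:j\in J\}$ is poised for MFN interpolation, and*

$$
(1-\delta)\mathcal V_1\preceq\|V_J\|\,I,\qquad (1-\delta)\mathcal V_0\le1+\tfrac32\|V_J\| .
$$

**Proof.** Poisedness follows from (8). Consider the functional

$$
\mathcal J(c_0+b^\top x+x^\top Gx)=\sqrt2z_0c_0+e^\top b+\langle Y,G\rangle,
$$

and put $z=(e,z_0)$. Let $\mathcal S$ be the space of matrices $\sum_j\lambda'_jx_jx_j^\top$ with $\lambda'$ an affine dependence. Choose $\lambda'$ so that this sum is the orthogonal projection of $Y$ onto $\mathcal S$, and put $\lambda=Zz+\lambda'$.

The matrix $\sum_j(Zz)_jx_jx_j^\top$ is orthogonal to $\mathcal S$. Hence so is $\sum_j\lambda_jx_jx_j^\top-Y$. Every MFN model $q$ has its Hessian in $\mathcal S$, and $F_J^\top\lambda=z$. It follows that $\mathcal J(q)=\sum_j\lambda_jq(x_j)$, so $\lambda_j=\mathcal J(\ell_j)$. By (8),

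$$
(1-\delta)|\lambda|^2\le\lambda^\top K_J\lambda\le z^\top V_Jz+\|Y\|_F^2 .
$$

Take $Y=0$ and $z=(e,0)$ for the gradient. Take $Y=xx^\top$ and $z=(x,2^{-1/2})$ for the value at $x$. ∎

**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds for all sufficiently large $d$ and all $m$ with $C_0d\le m\le N$. Some set of $m$ points in $\mathcal B$ is poised for MFN interpolation and satisfies*

$$
\mathcal V_0\le1+\delta',\qquad \mathcal V_1\preceq(1+\delta')\frac dm\,I,\qquad \delta'=O\big(d^{-1/43}+\sqrt{d/m}\big).
$$

**Proof.** The case $m=N$ is Theorem 2, so let $m<N$. By Lemma 8, it suffices to find $J$ with $|J|=m$ and $\|V_J\|\le(1+\delta')d/m$, after adjusting the constant in $\delta'$.

*The initial set.* For the whole index set, $Y=\sum_j\lambda_jx_jx_j^\top$ and $e=\sum_j\lambda_jx_j$ can be prescribed freely, and $\sum_j\lambda_j=\operatorname{tr}Y$. Minimizing $\|Y\|_F^2+\frac2d|e|^2$ subject to $\operatorname{tr}Y=\sqrt2z_0$ shows that $V_J=\frac2dI$.

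*The effect of a deletion.* Let $|J|=i>m$, and write $V=V_J$. Let the columns of $\Xi$ be an orthonormal basis of $\ker F_J^\top$, and put $\Pi=\Xi(\Xi^\top K_J\Xi)^{-1}\Xi^\top$. Let $Z_j^\top$ be row $j$ of $Z$.

Deleting $j$ adds the constraint $\lambda_j=0$ to the minimization that defines $V$. If $\Pi_{jj}>0$, this constraint can be met for every $z$ by adding an affine dependence to $Zz$, at least cost $(Z_j^\top z)^2/\Pi_{jj}$. Thus full rank is preserved, and

$$
V_{J\setminus\{j\}}=V+Z_jZ_j^\top/\Pi_{jj}.
$$

By (8), $(1-\delta)\sum_jZ_jZ_j^\top\preceq Z^\top K_JZ=V$. Since $\operatorname{tr}K_J=i(1+2/d)$, the arithmetic–harmonic mean inequality gives

$$
(1-\delta)\operatorname{tr}\Pi\ge(1-\delta)\frac{(i-d-1)^2}{i(1+2/d)}\ge\pi_i:=\kappa(i-2d-2),\qquad \kappa=\frac{1-\delta}{1+2/d}.
$$

*The barrier.* For $V\prec\Gamma I$, let $\Psi(V,\Gamma)=\operatorname{tr}V(\Gamma I-V)^{-1}$. Start with $\Gamma=\frac2d(1+\sqrt{d/m})$, so that the initial potential is $\psi=(d+1)\sqrt{m/d}$.

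Suppose $V\prec\Gamma I$ and $\Psi(V,\Gamma)\le\psi$. Define $\Gamma'>\Gamma$ by $\Gamma'/(\Gamma'-\Gamma)=\pi_i-\psi$. The right side exceeds 1 when $C_0$ is large. Put $W=(\Gamma'I-V)^{-1}$. Comparing eigenvalues gives

$$
\Omega:=\Psi(V,\Gamma)-\Psi(V,\Gamma')\ge(\Gamma'-\Gamma)\operatorname{tr}VW^2,\qquad \operatorname{tr}VW\le\psi .
$$

Therefore

$$
\sum_jZ_j^\top\Big(\frac{\Gamma'W^2}\Omega+W\Big)Z_j\le\frac1{1-\delta}\Big(\frac{\Gamma'}{\Gamma'-\Gamma}+\psi\Big)\le\operatorname{tr}\Pi .
$$

So there is a $j$ with $\Pi_{jj}>0$ for which $g=Z_j/\sqrt{\Pi_{jj}}$ satisfies $\Gamma'g^\top W^2g/\Omega+g^\top Wg\le1$. This forces $g^\top Wg<1$, so $V+gg^\top\prec\Gamma'I$. The Sherman–Morrison formula gives

$$
\Psi(V+gg^\top,\Gamma')=\Psi(V,\Gamma')+\frac{\Gamma'g^\top W^2g}{1-g^\top Wg}\le\Psi(V,\Gamma)\le\psi .
$$

We delete this $j$ and repeat.

*The final bound.* The step at size $i$ multiplies $\Gamma$ by $1+(\pi_i-\psi-1)^{-1}$. We have $\pi_i-\psi-1\ge\kappa(i-h)$ with $h=C\sqrt{dm}$, and $h\le m/2$ when $C_0$ is large. Multiplying over $i=m+1,\dots,N-1$ gives

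$$
\|V_J\|\le\frac2d\Big(1+\sqrt{d/m}\Big)\Big(\frac N{m-h}\Big)^{1/\kappa}.
$$

Since $(1/\kappa-1)\log N=O(d^{-1/43})$ and $2N/d=d+O(1)$, this is the required bound. ∎

By Proposition 1, both bounds in Theorem 3 are asymptotically optimal when $m/d\to\infty$. The sets are also $\sqrt{1+\delta'}$-poised. In this limit they pass the geometry test of [18] for any fixed threshold $\bar\Lambda>1$.

**Corollary 1.** *Suppose Assumption 1 holds, and use the points of Theorem 3 with sampling radius*

$$
\Delta=\sqrt{2\bar\epsilon/L},\qquad \bar\epsilon=\epsilon_f+\sigma\sqrt{d/m}>0 .
$$

*Then the model gradient $g=\nabla q(0)/\Delta$ satisfies*

$$
\big(\mathbb E|g-\nabla f(\theta)|^2\big)^{1/2}\le\sqrt{2(1+\delta')\,dL\bar\epsilon}.
$$

**Proof.** The rule is exact on affine functions. Hence $g-\nabla f(\theta)=\Delta^{-1}\sum_j(\beta_j+\xi_j-\mathbb E\xi_j)\nabla\ell_j(0)$, where the $\beta_j$ are deterministic and $|\beta_j|\le L\Delta^2/2+\epsilon_f$. The deterministic part of the sum has norm at most $(m\|\mathcal V_1\|)^{1/2}\max_j|\beta_j|$. The random part has root mean square at most $\sigma(\operatorname{tr}\mathcal V_1)^{1/2}$. The total error is therefore at most $\sqrt{(1+\delta')d}\,(L\Delta/2+\bar\epsilon/\Delta)$, and we substitute $\Delta$. ∎

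By Markov's inequality, $g$ is a first-order oracle in the sense of [9, 18]. For a given success probability $p_1<1$, its parameters are $\kappa_{eg}=0$ and $\epsilon_g=\sqrt{2(1+\delta')dL\bar\epsilon/(1-p_1)}$.

For unbiased noise and $m=N$, the error is $O(d^{1/4}\sqrt{L\sigma})$. Compare the usual $N$-point stencil, applied at $\theta=0$ to $f(x)=\frac L2\sum_ix_i|x_i|$ with errors of variance $\sigma^2$. Its mean square error is $dL^2\Delta^2/4+d\sigma^2/(2\Delta^2)$, which is at least $dL\sigma/\sqrt2$ for every radius.

## 5 Discussion

An interpolation model can reproduce every noisy value and still average random errors as well, asymptotically, as any regression design of the same cost. In the sampling radius, the shot noise $\sigma$ is then replaced by $\sigma\sqrt{d/m}$, while the systematic error $\epsilon_f$ keeps its full weight.

The results are asymptotic. The proved rate is slow, and we make no claim about the dimensions of present quantum experiments. For $m<N$, our sets lie on the boundary sphere and omit the center. Corollary 1 concerns a set evaluated around a given iterate, so it does not cover values reused from earlier iterations.

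Three questions remain. The first is the true rate at which the least value of $\mathcal V_0$ tends to 1. The second is whether an exchange procedure driven by $\sum_j\ell_j^2$, in place of $\max_j|\ell_j|$, finds comparable sets in moderate dimension. The third is how many new evaluations are needed to preserve these variances as the trust region moves.

## References

[1] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* 34 (2013).

[2] R. C. Baker, G. Harman, and J. Pintz. The difference between consecutive primes, II. *Proc. London Math. Soc.* 83 (2001).

[3] E. Bannai and R. M. Damerell. Tight spherical designs, I and II. *J. Math. Soc. Japan* 31 (1979); *J. London Math. Soc.* 21 (1980).

[4] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41 (2012).

[5] A. S. Berahas, L. Cao, and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086.

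[6] L. Bos. Some remarks on the Fejér problem for Lagrange interpolation in several variables. *J. Approx. Theory* 60 (1990).

[7] M. J. Box and N. R. Draper. On minimum-point second-order designs. *Technometrics* 16 (1974).

[8] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75 (1997).

[9] L. Cao, A. S. Berahas, and K. Scheinberg. First- and second-order high probability complexity bounds for trust-region methods with noisy oracles. arXiv:2205.03667.

[10] A. R. Conn, K. Scheinberg, and L. N. Vicente. *Introduction to Derivative-Free Optimization.* SIAM, 2009.

[11] M. Dolbeault and M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435.

[12] M. Fickus, D. G. Mixon, and J. C. Tremain. Steiner equiangular tight frames. *Linear Algebra Appl.* 436 (2012).

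[13] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49 (2021).

[14] J. Jasper and D. G. Mixon. Nearly tight weighted 2-designs in complex projective spaces of every dimension. arXiv:2501.14938.

[15] J. Jedwab and A. Wiebe. Constructions of complex equiangular lines from mutually unbiased bases. *Des. Codes Cryptogr.* 80 (2016).

[16] J. Kiefer. Optimum experimental designs V, with applications to systematic and rotatable designs. *Proc. Fourth Berkeley Symposium*, vol. 1 (1961).

[17] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12 (1960).

[18] J. Larson, M. Menickelly, and J. Shi. A novel noise-aware classical optimizer for variational quantum algorithms. arXiv:2401.10121.

[19] T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425.

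[20] W. Notz. Minimal point second order designs. *J. Statist. Plann. Inference* 6 (1982).

[21] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8 (2015).
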